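\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\diag}{\mathrm{diag}}


\begin{document}
\title{An elementary proof of strong duality for linear quadratic control of stabilizable discrete-time systems with multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract-}Primal-dual learning of the stochastic linear quadratic regulator (SLQR) rests on the absence of a duality gap in a non-convex optimization problem. For discrete-time systems with multiplicative noise, Jiang and Zhang derived this property from the theory of the generalized algebraic Riccati equation. This paper gives a short proof by linear algebra, assuming only mean-square stabilizability and positive semidefinite weights. We show that the optimal cost is additive in the initial second moment. It is therefore linear, and the matrix representing it gives an optimal Lagrange multiplier. The proof uses no Riccati equation, detectability condition or separation theorem, and it does not need an optimal gain to exist. The same multiplier works for the modified problem used in learning. When the control weight is positive definite, it is also the limit of the model-based primal-dual algorithm started from any stabilizing gain. A scalar example illustrates the results.

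\section{Introduction}

The linear quadratic regulator (LQR) goes back to Kalman \cite{kalman}, and its stochastic version (SLQR) to Wonham \cite{wonham}. Lee and Hu \cite{lee2019} wrote LQR as a non-convex problem in the feedback gain and a second-moment matrix. They proved that this problem has no duality gap and that the matrix of the optimal Q-function is an optimal multiplier, which gives a primal-dual interpretation of Q-learning. Additive noise was treated in \cite{liman}, and multiplicative noise by Jiang and Zhang \cite{jz}.

The central result of \cite{jz} is its strong duality theorem (Theorem 1 there). Its proof takes the multiplier from the stabilizing solution of the generalized algebraic Riccati equation (GARE), whose existence is quoted from \cite{huang,zxc}. It also uses a generalized Lyapunov theorem under exact observability or exact detectability, a stochastic Popov-Belevitch-Hautus (PBH) test, and a second primal problem. A variant needed for learning (Theorem 2 there) is stated by analogy.

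Other approaches are known for related problems. For deterministic continuous-time LQR, Watanabe and Zheng \cite{wz} combined semidefinite programming (SDP) duality with Riccati theory and a rank bound. Lee \cite{lee2021} used a separating hyperplane to treat non-convex problems that have a lossless convexification and satisfy Slater's condition. Coppens and Patrinos \cite{cp} analyzed multiplicative noise through second moments, Riccati iteration and SDP duality. For control on cones with strictly positive stage cost, Pates and Rantzer \cite{pr} obtained a linear value function by value iteration. The recent work \cite{guo} avoids proving strong duality and instead checks that the GARE solution is optimal for the dual problem. In each of these works, the multiplier comes from solving a Riccati or Bellman equation or from a theorem of convex duality.

This paper shows that neither is needed. The optimal cost is an infimum of linear functions of the initial second moment, so it is superadditive. It is also subadditive, because the sum of the second moments produced by two gains dominates the second moment produced by a single gain. Hence it is linear, and its matrix gives the multiplier.

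Our contributions are the following.
\begin{description}
\item[(1)] We prove Theorem 1 of \cite{jz} from a geometric series, one Schur complement and the additivity argument above. Only stabilizability and positive semidefinite weights are assumed. The observability or detectability hypothesis of \cite{jz} is dropped, and the control weight and the initial second moment may be singular.
\item[(2)] Under the same assumptions, we prove Theorem 2 of \cite{jz} with the same multiplier. Both dual optima are attained.
\item[(3)] For a positive definite control weight and a stabilizing initial gain, we identify this multiplier with the limit of the model-based primal-dual algorithm, which recovers Theorem 3 of \cite{jz}. This part follows classical lines and is not used in (1) or (2).
\end{description}

Section 2.1 states the SLQR problem, and Section 2.2 proves that its optimal cost is linear. Section 3.1 deduces the two duality theorems, and Section 3.2 treats the algorithm. An example is worked out in Section 4, and Section 5 concludes.

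Notations: $\sS_n$: the real symmetric $n\times n$ matrices, with inner product $\ip{U}{W}=Tr(UW)$; $W\succeq0$ ($W\succ0$): $W$ is symmetric positive semidefinite (definite); $A'$: the transpose of $A$; $\mathcal{E}$: expectation; $S_{11},S_{12},S_{22}$: the blocks of $S\in\sS_{n+m}$, where $S_{11}\in\sS_n$; $\cI$: the identity map; $\cL^\dagger$: the adjoint of a linear map $\cL$. We call $\cL$ positive if $W\succeq0$ implies $\cL(W)\succeq0$.

\section{Problem formulation and preliminaries}
\subsection{SLQR problem}

Consider the system
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k+(Cx_k+Du_k)w_k,\qquad x_0=z\in\mathcal{R}^n,
\end{equation}
where $u_k\in\mathcal{R}^m$ and the $w_k$ are independent real random variables with mean zero and variance one. The cost of the feedback $u_k=Fx_k$ is
$$
J(z,F)=\mathcal{E}\sum_{k=0}^\infty\left(x_k'Qx_k+u_k'Ru_k\right).
$$

\begin{definition}
A gain $F\in\mathcal{R}^{m\times n}$ is stabilizing if $u_k=Fx_k$ gives $\mathcal{E}\|x_k\|^2\to0$ for every $z$. The set of these gains is $\sF$.
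\end{definition}

\begin{assumption}\label{ass}
$\Lambda:=\diag(Q,R)\succeq0$, and system (\ref{sys}) is stabilizable, that is, $\sF\neq\emptyset$.
\end{assumption}

{\bf Problem (SLQR).} Given initial states $z_1,\dots,z_r$ with second moment $Z=\sum_{l}z_lz_l'$, find the infimum of $\sum_{l}J(z_l,F)$ over $F\in\sF$.

\medskip
To describe second moments, put
$$
\Pi_F=\begin{bmatrix}I_n\\F\end{bmatrix},\qquad
\cT(S)=[A\ \ B]\,S\,[A\ \ B]'+[C\ \ D]\,S\,[C\ \ D]',
$$
and $\cL_F(Y)=\cT(\Pi_FY\Pi_F')$. The maps $\cT$, $\cL_F$ and their adjoints are positive. Since $w_k$ is independent of $x_k$, the closed loop satisfies $\mathcal{E}[x_kx_k']=\cL_F^k(zz')$. The matrices $zz'$ span $\sS_n$, so $F\in\sF$ if and only if $\cL_F^k\to0$. The next lemma is standard.

\begin{lemma}\label{series}
Let $\cL$ be a positive linear map on $\sS_n$.
\begin{description}
\item[(a)] If $\cL^k\to0$, then $\cI-\cL$ has the positive inverse $\sum_{k\ge0}\cL^k$.
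\item[(b)] If $Y-\cL(Y)\succ0$ for some $Y\succeq0$, then $\cL^k\to0$.
\end{description}
\end{lemma}
{\bf Proof.} In (a), the spectral radius of $\cL$ is less than one, so the geometric series converges. In (b), let $W=Y-\cL(Y)$. Then $\sum_{k<N}\cL^k(W)=Y-\cL^N(Y)\preceq Y$ for all $N$, so $\cL^k(W)\to0$. Every symmetric matrix lies between $-cW$ and $cW$ for some $c>0$, and hence $\cL^k\to0$. $\blacksquare$

\medskip
For $F\in\sF$ and $W\succeq0$, define
\begin{equation}\label{V}
S_F(W)=\Pi_F\left[(\cI-\cL_F)^{-1}(W)\right]\Pi_F'\succeq0,\qquad
V(W)=\inf_{F\in\sF}\ip{\Lambda}{S_F(W)}.
\end{equation}
Then $\sum_lJ(z_l,F)=\ip{\Lambda}{S_F(Z)}$, so $V(Z)$ is the optimal value of Problem (SLQR). Under Assumption~\ref{ass}, $0\le V(W)<\infty$.

The matrix $S_F(W)$ is the only symmetric solution of
\begin{equation}\label{gle}
S=\Pi_F\left(\cT(S)+W\right)\Pi_F',
\end{equation}
because (\ref{gle}) says that $S=\Pi_FY\Pi_F'$ with $Y=\cL_F(Y)+W$. The upper left block of (\ref{gle}) recovers $W$ through a linear map that does not involve $F$:
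\begin{equation}\label{M}
\cM(S_F(W))=W,\qquad\text{where}\quad \cM(S):=S_{11}-\cT(S).
\end{equation}

\subsection{Linearity of the optimal cost for Problem (SLQR)}

We begin with the usual extraction of a gain from a second-moment matrix, familiar from covariance formulations of LQR; see, e.g., \cite{gattami,cohen}.

\begin{lemma}\label{gain}
Under Assumption~\ref{ass}, if $S\succeq0$ and $\cM(S)\succ0$, then $V(\cM(S))\le\ip{\Lambda}{S}$.
\end{lemma}
{\bf Proof.} Let $W=\cM(S)$ and $Y=S_{11}$. Since $Y\succeq W\succ0$, we may set $F=S_{12}'Y^{-1}$. By the Schur complement,
$$
S-\Pi_FY\Pi_F'=\diag\left(0,\ S_{22}-S_{12}'Y^{-1}S_{12}\right)\succeq0.
$$
Hence $Y-\cL_F(Y)\succeq Y-\cT(S)=W\succ0$. Lemma~\ref{series} gives $F\in\sF$ and $(\cI-\cL_F)^{-1}(W)\preceq Y$. Thus $S_F(W)\preceq\Pi_FY\Pi_F'\preceq S$, and the claim follows from $\Lambda\succeq0$. $\blacksquare$

\medskip
The following proposition constructs the multiplier.

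\begin{proposition}\label{linear}
Under Assumption~\ref{ass}, there is a matrix $P^*\succeq0$ such that $V(W)=\ip{P^*}{W}$ for all $W\succeq0$. Moreover,
\begin{equation}\label{X}
X^*:=\Lambda+\cT^\dagger(P^*)\succeq\diag(P^*,0).
\end{equation}
\end{proposition}
{\bf Proof.} {\bf Step 1:} We show that
\begin{equation}\label{add}
V(U+W)=V(U)+V(W)\qquad\text{for } U\succeq0,\ W\succ0.
\end{equation}
The inequality $\ge$ holds because $V$ is an infimum of linear functions. For the converse, take any $F,K\in\sF$. By (\ref{M}), Lemma~\ref{gain} applies to $S_F(U)+S_K(W)$ and gives
$$
V(U+W)\le\ip{\Lambda}{S_F(U)}+\ip{\Lambda}{S_K(W)}.
$$
Now take the infima over $F$ and $K$ separately.

{\bf Step 2:} Every symmetric matrix has the form $U-W$ with $U,W\succ0$. Set $\ell(U-W)=V(U)-V(W)$. This is well defined by (\ref{add}), since $U-W=U_1-W_1$ means $U+W_1=U_1+W$. The function $\ell$ is additive by (\ref{add}) and positively homogeneous by (\ref{V}). It is therefore linear, say $\ell=\ip{P^*}{\cdot}$ with $P^*\in\sS_n$. For $W\succeq0$,
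$$
\ip{P^*}{W}=V(W+I_n)-V(I_n)=V(W)\ge0,
$$
which also shows that $P^*\succeq0$.

{\bf Step 3:} Given any $S\succeq0$, choose $W\succeq0$ with $\cM(S)+W\succ0$. For every $F\in\sF$, Lemma~\ref{gain} applied to $S+S_F(W)$ gives
$$
\ip{P^*}{\cM(S)+W}\le\ip{\Lambda}{S}+\ip{\Lambda}{S_F(W)}.
$$
The infimum of the last term over $F$ is $\ip{P^*}{W}$, which cancels. We are left with
$$
0\le\ip{\Lambda}{S}-\ip{P^*}{\cM(S)}=\ip{X^*-\diag(P^*,0)}{S}.
$$
As $S\succeq0$ is arbitrary, (\ref{X}) follows. $\blacksquare$

\begin{remark}
The conclusion of Proposition~\ref{linear} is familiar from Riccati theory. What is new, to our knowledge, is its derivation from (\ref{add}). The closest earlier idea is the classical proof that a deterministic optimal cost is a quadratic form, by checking the parallelogram identity over open-loop controls \cite{molinari}. Here second moments are added instead of trajectories, which keeps the argument within constant stabilizing gains.
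\end{remark}

\section{Primal-dual optimization-based analysis}

This section applies Proposition~\ref{linear} to the primal and dual problems of \cite{jz}, and then to the associated algorithm.

\subsection{Problem reformulation and strong duality}

Let $A_F=\Pi_F[A\ \ B]$ and $C_F=\Pi_F[C\ \ D]$ be the matrices of the augmented system, and write
$$
G_F(X)=A_F'XA_F+C_F'XC_F+\Lambda-X.
$$
By the definition of $\cT$,
\begin{equation}\label{aug}
A_FSA_F'+C_FSC_F'=\Pi_F\cT(S)\Pi_F',\qquad
G_F(X)=\cT^\dagger(\Pi_F'X\Pi_F)+\Lambda-X.
\end{equation}
Since $\Pi_F'\diag(P^*,0)\Pi_F=P^*$, inequality (\ref{X}) gives, for every $F\in\mathcal{R}^{m\times n}$,
\begin{equation}\label{cert}
\Pi_F'X^*\Pi_F\succeq P^*,\qquad G_F(X^*)=\cT^\dagger(\Pi_F'X^*\Pi_F-P^*)\succeq0.
\end{equation}
It remains to substitute $X^*$ into the Lagrangian, as in \cite{lee2019,jz}.

\medskip
{\bf ($\mathcal{P}_1$-SLQR) (Primal Problem).}
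$$
\left\{\begin{array}{l}
J_{\mathcal{P}_1}:=\inf\limits_{S\in\sS_{n+m},\ F\in\sF}\ip{\Lambda}{S}\\[2mm]
\text{s.t.}\ \ A_FSA_F'+C_FSC_F'+\Pi_FZ\Pi_F'=S.
\end{array}\right.
$$

{\bf ($\mathcal{D}$-SLQR) (Dual Problem).}
$$
J_{\mathcal{D}}:=\sup_{X\in\sS_{n+m}}d(X),\qquad d(X):=\inf_{S\succeq0,\ F\in\sF}L(X,F,S),
$$
where
\begin{align*}
L(X,F,S)&=\ip{\Lambda}{S}+\ip{X}{A_FSA_F'+C_FSC_F'+\Pi_FZ\Pi_F'-S}\\
&=\ip{\Pi_F'X\Pi_F}{Z}+\ip{G_F(X)}{S}.
\end{align*}

\begin{theorem}\label{main}
(Strong Duality) Under Assumption~\ref{ass}, for every $Z\succeq0$,
$$
J_{\mathcal{P}_1}=J_{\mathcal{D}}=d(X^*)=\ip{P^*}{Z}.
$$
\end{theorem}
{\bf Proof.} By (\ref{gle}) and (\ref{aug}), the feasible pairs are exactly $(S_F(Z),F)$ with $F\in\sF$. Hence $J_{\mathcal{P}_1}=V(Z)=\ip{P^*}{Z}$. At these pairs $S\succeq0$ and $L(X,F,S)=\ip{\Lambda}{S}$, so $J_{\mathcal{D}}\le J_{\mathcal{P}_1}$. By (\ref{cert}), $L(X^*,F,S)\ge\ip{P^*}{Z}$ for all $F$ and all $S\succeq0$. Therefore
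$$
\ip{P^*}{Z}\le d(X^*)\le J_{\mathcal{D}}\le J_{\mathcal{P}_1}=\ip{P^*}{Z}.\quad\blacksquare
$$

For learning, \cite{jz} lets the first input be chosen freely, so that the initial state-input second moment $\Xi\in\sS_{n+m}$ is positive definite.

\medskip
{\bf ($\hat{\mathcal{P}}_1$-SLQR) (Modified Primal Problem).}
$$
\left\{\begin{array}{l}
\hat J_{\mathcal{P}_1}:=\inf\limits_{\widetilde S\succ0,\ F\in\mathcal{R}^{m\times n}}\ip{\Lambda}{\widetilde S}\\[2mm]
\text{s.t.}\ \ A_F\widetilde SA_F'+C_F\widetilde SC_F'+\Xi=\widetilde S.
\end{array}\right.
$$
Its Lagrangian and its dual value are
\begin{align*}
\hat L(X,F,\widetilde S,X_0)&=\ip{X}{\Xi}+\ip{G_F(X)-X_0}{\widetilde S},\\
\hat J_{\mathcal{D}}&=\sup_{X\in\sS_{n+m},\ X_0\succeq0}\ \ \inf_{\widetilde S\succ0,\ F\in\mathcal{R}^{m\times n}}\hat L(X,F,\widetilde S,X_0).
\end{align*}

\begin{theorem}\label{modified}
(Strong Duality) Under Assumption~\ref{ass}, for every $\Xi\succ0$,
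$$
\hat J_{\mathcal{P}_1}=\hat J_{\mathcal{D}}=\ip{X^*}{\Xi},
$$
and the dual optimum is attained at $(X,X_0)=(X^*,0)$.
\end{theorem}
{\bf Proof.} For $F\in\sF$, the matrix $\widetilde S=\Xi+S_F(\cT(\Xi))\succ0$ is feasible by (\ref{gle}) and (\ref{aug}). Taking the infimum over these gains gives
$$
\hat J_{\mathcal{P}_1}\le\ip{\Lambda}{\Xi}+\ip{P^*}{\cT(\Xi)}=\ip{X^*}{\Xi}.
$$
At any feasible pair, $\hat L=\ip{\Lambda-X_0}{\widetilde S}\le\ip{\Lambda}{\widetilde S}$, so $\hat J_{\mathcal{D}}\le\hat J_{\mathcal{P}_1}$. Finally, (\ref{cert}) gives $\hat L(X^*,F,\widetilde S,0)\ge\ip{X^*}{\Xi}$ for all $F$ and all $\widetilde S\succ0$, so $\ip{X^*}{\Xi}\le\hat J_{\mathcal{D}}$. $\blacksquare$

\begin{remark}
Theorems 1 and 2 of \cite{jz} assert $J_{\mathcal{P}_1}=J_{\mathcal{D}}$ and $\hat J_{\mathcal{P}_1}=\hat J_{\mathcal{D}}$ under Assumption~\ref{ass} together with $R\succ0$, $Z\succ0$, and exact observability or exact detectability of $(A,C|Q)$. They are thus special cases of Theorems~\ref{main} and \ref{modified}.
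\end{remark}

\subsection{Primal-dual algorithm}

The duality proofs are now complete. This subsection connects $X^*$ with the GARE and with the model-based algorithm of \cite{jz}, recalled as Algorithm 1 without its stopping test. We suppose that $R\succ0$. Then $X^*_{22}\succeq R\succ0$, and we define $F^*=-(X_{22}^*)^{-1}(X_{12}^*)'$.

\begin{algorithm}
\caption{Model-Based Primal-Dual Algorithm \cite{jz}}
\begin{algorithmic}[1]
\State Choose $F^0\in\sF$.
\For{$i=0,1,2,\dots$}
\State Dual update: find $X^i\in\sS_{n+m}$ with $G_{F^i}(X^i)=0$.
\State Primal update: set $F^{i+1}=-(X_{22}^i)^{-1}(X_{12}^i)'$.
\EndFor
\end{algorithmic}
\end{algorithm}

The proof below follows the monotone scheme of Kleinman \cite{klein}. Convergence without detectability is also known from the theory of Newton's method for stochastic Riccati equations \cite{damm}.

\begin{theorem}\label{conv}
Let Assumption~\ref{ass} hold and let $R\succ0$. For every $F^0\in\sF$, Algorithm 1 is well defined, every $F^i$ is stabilizing, $X^i\to X^*$ and $F^i\to F^*$. Moreover, $P^*$ solves the GARE
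\begin{equation}\label{gare}
P^*=X_{11}^*-X_{12}^*(X_{22}^*)^{-1}(X_{12}^*)',\qquad X^*=\Lambda+\cT^\dagger(P^*).
\end{equation}
\end{theorem}
{\bf Proof.} {\bf Step 1:} Note that $\cL_F^\dagger(P)=\Pi_F'\cT^\dagger(P)\Pi_F$. For $F\in\sF$, put
$$
P_F=(\cI-\cL_F^\dagger)^{-1}(\Pi_F'\Lambda\Pi_F)\succeq0.
$$
Then $\ip{P_F}{W}=\ip{\Lambda}{S_F(W)}$, so Proposition~\ref{linear} gives
\begin{equation}\label{glb}
z'P^*z=\inf_{F\in\sF}z'P_Fz\qquad\text{for all } z.
\end{equation}
By (\ref{aug}), $G_F(X)=0$ means that $X=\Lambda+\cT^\dagger(P)$ with $P=\Pi_F'X\Pi_F$. Substituting the first equation into the second turns the latter into $P=P_F$. Hence, if $F^i\in\sF$, the dual update has exactly one solution, and
\begin{equation}\label{iter}
X^i=\Lambda+\cT^\dagger(P^i),\qquad P^i:=P_{F^i}=\Pi_{F^i}'X^i\Pi_{F^i}.
\end{equation}
In particular $X^i_{22}\succeq R\succ0$, so $F^{i+1}$ is defined.

{\bf Step 2:} Write $F=F^i\in\sF$ and $K=F^{i+1}$. Completing the square gives, for every gain $H$,
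\begin{equation}\label{square}
\Pi_H'X^i\Pi_H=\Pi_K'X^i\Pi_K+(H-K)'X_{22}^i(H-K).
\end{equation}
With $H=F$ and $N=(F-K)'X_{22}^i(F-K)\succeq0$, this reads
\begin{equation}\label{descent}
(\cI-\cL_K^\dagger)(P^i)=\Pi_K'\Lambda\Pi_K+N.
\end{equation}
Let $U=(\cI-\cL_F^\dagger)^{-1}(I_n)\succeq0$ and $M=(\cI-\cL_K^\dagger)(U)$. If $x'Nx=0$, then $\Pi_Kx=\Pi_Fx$, and so $x'Mx=\|x\|^2$. Thus $x'Nx$ is bounded away from zero on the compact set of unit vectors with $x'Mx\le0$. It follows that $M+tN\succ0$ for large $t>0$ (this is Finsler's argument). By (\ref{descent}),
$$
(\cI-\cL_K^\dagger)(U+tP^i)\succeq M+tN\succ0,
$$
so Lemma~\ref{series}(b), applied to $\cL_K^\dagger$, gives $K\in\sF$. Applying $(\cI-\cL_K^\dagger)^{-1}$ to (\ref{descent}) now yields $P^i\succeq P^{i+1}$.

{\bf Step 3:} By induction and (\ref{glb}), $P^i$ decreases to a limit $\bar P\succeq P^*$. Hence $X^i\to\bar X=\Lambda+\cT^\dagger(\bar P)$ and $F^i\to\bar F=-\bar X_{22}^{-1}\bar X_{12}'$. Passing to the limit in (\ref{iter}) and (\ref{square}) gives, for every $H$,
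$$
\bar P=\Pi_{\bar F}'\bar X\Pi_{\bar F}\preceq\Pi_H'\bar X\Pi_H=\Pi_H'\Lambda\Pi_H+\cL_H^\dagger(\bar P).
$$
By Lemma~\ref{series}(a), $\bar P\preceq P_H$ for all $H\in\sF$, so $\bar P\preceq P^*$ by (\ref{glb}). Therefore $(\bar P,\bar X,\bar F)=(P^*,X^*,F^*)$, and the first equality in the last display is (\ref{gare}). $\blacksquare$

\begin{remark}
In \cite{jz}, $X^*$ and $F^*$ are defined by the same formulas from the positive semidefinite solution of the GARE, which is unique under the hypotheses made there. By (\ref{gare}), they coincide with ours, so Theorem~\ref{conv} contains Theorem 3 of \cite{jz}. Without detectability, $F^*$ need not be stabilizing and the primal infimum need not be attained, as the next section shows.
\end{remark}

\section{Example}

Take $n=m=1$, $A=3/5$, $B=1$, $C=4/5$, $D=0$, $R=1$ and $Z=1$. Then $\cL_F$ is multiplication by $1+F(F+6/5)$, so
$$
\sF=(-6/5,\,0),\qquad P_F=\frac{Q+F^2}{-F(F+6/5)}.
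$$

For $Q=9/50$, the hypotheses of \cite{jz} hold. The difference $P_F-1$ is a positive multiple of $(F+3/10)^2$, so $P^*=1$ and $F^*=-3/10$. Inequality (\ref{X}) becomes
$$
X^*-\diag(P^*,0)=\begin{bmatrix}9/50&3/5\\3/5&2\end{bmatrix}\succeq0.
$$

For $Q=0$, the uncontrolled system has zero output while $\mathcal{E}x_k^2=z^2$ for all $k$, so it is not exactly detectable. Here $P_F=-F/(F+6/5)$ has infimum $P^*=0$, which no stabilizing gain attains. Theorem~\ref{main} still applies and gives $J_{\mathcal{P}_1}=J_{\mathcal{D}}=0$ with $X^*=\diag(0,1)$. Algorithm 1 reduces to $F^{i+1}=F^i/2$, and it converges to the boundary point $F^*=0$ of $\sF$.

\section{Conclusion}

For stabilizable discrete-time systems with multiplicative noise and positive semidefinite weights, strong duality has been derived from the additivity of the optimal cost in the initial second moment. One multiplier serves both primal problems considered here, for all their initial data. When $R\succ0$, the GARE appears as a consequence, and the multiplier is the limit of the model-based primal-dual algorithm. Indefinite weights are not covered, since the last step of Lemma~\ref{gain} uses $\Lambda\succeq0$. Extending the additivity argument to that case is a natural next question.

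\end{document}
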